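# How Many Training Runs Influence Estimation Needs: A Sharp Threshold below the Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman and Zhang showed that $t$ training runs on random subsets of a dataset suffice to estimate each of its $n$ subsampled influences with mean squared error $O(1/t)$. Finding the influential examples requires all $n$ estimates to be accurate at once, which is usually ensured by a union bound. We show that this is wasteful and determine the optimal number of runs, including the leading constant. For subsets that contain a fraction $p$ of the data, uniform accuracy $\varepsilon\to0$ takes
$$(1+o(1))\,\frac{\big(\sqrt{\ln n}+\sqrt{\ln k}\big)^2}{8p(1-p)\varepsilon^2}\quad\text{runs, where}\quad k=\min\Big\{n,\frac1{p(1-p)\varepsilon^2}\Big\}.$$
A non-adaptive estimator attains this number without any assumption on the learning algorithm. Below it, the worst-case success probability of every adaptive estimator tends to zero. Estimators with the Feldman–Zhang guarantee provably need up to four times as many runs. The result extends to Banzhaf and Shapley values. We also find the optimal constants for the mean squared error and for memorization values.

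## 1 Introduction

A direct way to learn how a prediction depends on a training example is to retrain without that example. This assumes nothing about the model, but repeating it for every example is too expensive.

Feldman and Zhang [FZ20] made retraining practical by sharing the runs among the examples. They train on random subsets and, for each example, compare the models that saw it with those that did not. Their Lemma 1 bounds the error for any one example. Their application, like many later ones, scans all the estimates and selects the large ones, so it depends on the largest of the $n$ errors.

The usual way to control that error is to make each estimate fail with probability below $1/n$. This prepares for $n$ unrelated unknowns. However, the influences on one prediction are related: the prediction is a bounded quantity, and only a limited number of examples can affect it noticeably. We ask how many runs this saves, and whether choosing the subsets adaptively saves more.

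### 1.1 Overview

Fix a learning algorithm $\mathcal A$, a dataset $S=((x_i,y_i))_{i\in[n]}$ and an example $z=(x,y)$. For $I\subseteq[n]$, let $S_I$ consist of the examples indexed by $I$, and let $f(I)=\Pr_{h\leftarrow\mathcal A(S_I)}[h(x)=y]$. The subsampled influence of example $i$ on $z$ is
$$\mathtt{infl}_m(i)=\mathbb E\big[f(I\cup\{i\})-f(I)\big],$$
where $I$ is a uniform $(m-1)$-subset of $[n]\setminus\{i\}$. Taking $z=(x_i,y_i)$ gives the memorization value $\mathtt{mem}_m(i)$. With $p=\min(m/n,1-m/n)$, Lemma 1 of [FZ20] obtains from $t$ runs estimates that satisfy
$$\mathbb E\big[(\mu_i-\mathtt{infl}_m(i))^2\big]\le\frac1{pt}+\frac1{(1-p)t}+\frac{e^{-pt/16}}2 .\tag{1}$$

We first strengthen this lemma under the same hypotheses (Theorem 1). One set of $t$ runs yields two vectors of estimates. The first has less than half the error in (1). The second is obtained by thresholding and is accurate for all examples simultaneously.

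Our main result is that the second guarantee is optimal to first order (Theorem 2). Let $\kappa_m=n/\sqrt{m(n+1-m)}$, which is about $1/\sqrt{p(1-p)}$. Estimating all influences within $\varepsilon$ has a sharp threshold at
$$\frac{\kappa_m^2}{8\varepsilon^2}\Big(\sqrt{\ln n}+\sqrt{\ln\min\{n,\kappa_m^2/\varepsilon^2\}}\Big)^2$$
runs. In contrast, every estimator that satisfies (1), even up to a constant factor, needs $(1-o(1))\kappa_m^2\ln n/(2\varepsilon^2)$ runs. This is four times as many when $\kappa_m/\varepsilon=n^{o(1)}$. The theorem covers every $m$, including the leave-one-out case $m=n$. It also covers averages over $m$ and allows a prescribed number of inaccurate estimates.

Most of the work is in the lower bound. An adaptive estimator could identify the few examples about which it is unsure and spend its remaining runs on them. We prevent this by hiding many *decoy* examples of intermediate influence. The learning algorithm reveals nothing on subsets that contain an unusual number of decoys, so the estimator cannot favor them. A decoy that is not favored cannot be told apart reliably enough from an example of low or high influence.

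Finally, we determine the best possible constant in (1) and the threshold for estimating all memorization values (Theorem 3).

### 1.2 Related Work

Wang and Jia [WJ23a] analyze sample reuse for the Banzhaf value. For uniform accuracy $\varepsilon$ they prove that $O(\varepsilon^{-2}\ln n)$ evaluations suffice and that $\Omega(1/\varepsilon)$ are necessary. We know of no stronger published lower bound for this problem. Li and Yu [LY24] and Li, Yu and Low [LYL26] treat general averages over $m$ and optimize the distribution of subset sizes for the $\ell_2$ error. Surrogate models reduce the variance when they predict $f$ well [WLM25, LLZT26], and the Lasso helps when the influences are assumed to be sparse [Lin+22]. Our bounds make neither assumption.

The components of our estimator are known. The dummy example is taken from [WJ23b]. For the Shapley value, our distribution of sizes is essentially that of [LY24]. Soft thresholding is classical [DJ94], as is the use of Parseval's identity to count large Fourier coefficients [GL89]. Saunshi et al. [SGBA23] identify influences with Fourier coefficients and relate soft thresholding to $\ell_1$-regularized datamodels. What we add on this side is the threshold level, at most half the usual one, that makes the combination optimal.

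The expression $\sqrt{\ln n}+\sqrt{\ln k}$ is familiar from exact support recovery in Gaussian models with non-adaptive observations [GJWY12, BNST18]. Limits on adaptive sensing of sparse vectors, up to constant factors, appear in [ACD13]. Passing through an intermediate distribution, as we do with the decoys, follows the sphere-packing argument for channels with feedback [Har77]. The conflict between shrinkage and pointwise risk is in the spirit of [BL96].

## 2 Estimation Procedure

**Weighted influence values:** It costs little to treat all subset sizes together. For nonnegative weights $w_1,\dots,w_n$, not all zero, define
$$\phi_i=\sum_m w_m\,\mathtt{infl}_m(i),\qquad \kappa=\sum_m w_m\kappa_m .$$
Note that $1\le\kappa_m\le\sqrt n$. A unit weight on one size is the setting of [FZ20]. The weights $w_m=1/n$ give the Shapley value of $f$, and $w_m=2^{1-n}\binom{n-1}{m-1}$ give its Banzhaf value.

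**The estimator:** The value $\mathtt{infl}_m(i)$ involves training sets of sizes $m$ and $m-1$. We obtain both by adding a dummy index $0$, which is sampled like the others and ignored in training. For $I\subseteq\{0,\dots,n\}$ with $q=|I|/(n+1)\in(0,1)$, put
$$\chi_i(I)=\frac{\mathbf 1[i\in I]-q}{\sqrt{q(1-q)}} .$$

> **Algorithm 1: Thresholded influence estimator**
>
> **Require:** $S$, $z=(x,y)$, $\mathcal A$, weights $w$, number of runs $t$, threshold $\lambda\ge0$.
>
> 1. For $j=1,\dots,t$, independently:
>    - draw $m$ with probability $w_m\kappa_m/\kappa$, and then a uniform $m$-subset $I_j$ of $\{0,\dots,n\}$;
>    - train $h_j\leftarrow\mathcal A(S_{I_j\setminus\{0\}})$ and set $Y_j=\mathbf 1[h_j(x)=y]$.
> 2. For $i=0,\dots,n$, set $b_i=\frac\kappa t\sum_{j}(Y_j-\frac12)\chi_i(I_j)$.
> 3. Return $\mu_i=\operatorname{sign}(b_i)\max\{|b_i|-\lambda,0\}-b_0$ for $i\in[n]$.

**Theorem 1.** *Let $B\ge\max\{\kappa_m:w_m>0\}$ and $\Gamma(\ell)=\kappa\sqrt{\ell/(2t)}+\kappa B\ell/(6t)$. For all $S$, $z$, $\mathcal A$, $w$ and $t$, Algorithm 1 has the following properties.*

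*(a) If $\lambda=0$, then every $\mu_i$ is unbiased and $\mathbb E[(\mu_i-\phi_i)^2]\le(1+\frac1n)\frac{\kappa^2}{2t}$.*

*(b) Let $\delta\in(0,1)$ and let $r\le\min\{n,t\}$ be a positive integer. Set*
$$a=\Gamma\Big(\ln\frac{6n}{r\delta}\Big),\qquad a'=\Gamma\Big(\ln\frac{6\min\{n,t\}}{r\delta}\Big),\qquad\lambda=\frac{a-a'}2 .$$
*With probability at least $1-\delta$, fewer than $r$ indices $i$ have*
$$|\mu_i-\phi_i|>\frac{a+a'}2+\Gamma\Big(\ln\frac6\delta\Big).$$

The proof is in Appendix A. For a single size $m<n$, the bound in (a) is
$$\frac{n(n+1)}{2m(n+1-m)t}<\frac12\Big(\frac1{pt}+\frac1{(1-p)t}\Big),$$
so Theorem 1 implies Lemma 1 of [FZ20]. In (b), the union bound alone would give $a$ in place of $(a+a')/2$. The trained models depend on neither $\lambda$ nor $z$, so the same runs serve both parts and all test examples. The proof uses only that $Y_j\in[0,1]$, and therefore applies to any score in that range.

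## 3 Optimality Results

An *estimator* knows $S$ and $z$ and has black-box access to $\mathcal A$. In each run it chooses a set $I\subseteq[n]$ and receives $h\leftarrow\mathcal A(S_I)$, trained with fresh randomness. The choice may depend on its own coins and on all earlier models. The estimator *succeeds* if fewer than $r$ of its $n$ estimates have error greater than $\varepsilon$. Thus $r=1$ asks for uniform accuracy. Our lower bounds hold for any dataset with distinct inputs, provided the label set has at least two elements.

### 3.1 The threshold for simultaneous estimation

Consider a sequence of parameters $(n,w,\varepsilon,r)$. We call the weights *regular* if $\sum_m w_m=1$ and, for a constant $C$ that is fixed along the sequence,
$$\sum_m w_m\kappa_m^{3/2}\le C\kappa^{3/2}.$$
A single size $m$ is regular with $C=1$, however $m$ depends on $n$. The Shapley weights are regular because $(q(1-q))^{-3/4}$ is integrable on $(0,1)$. The Banzhaf weights are regular by binomial concentration. Define
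$$k=\min\Big\{n,\frac{\kappa^2}{\varepsilon^2}\Big\},\qquad L=\ln\frac nr,\qquad M=\ln\frac kr,$$
$$T=\frac{\kappa^2(\sqrt L+\sqrt M)^2}{8\varepsilon^2},\qquad T_0=\frac{\kappa^2L}{2\varepsilon^2}.$$

**Theorem 2.** *Suppose that the weights are regular, $\varepsilon\to0$ and $k/r\to\infty$. Fix $c\in(0,1)$.*

*(a) There is a non-adaptive estimator with $\lceil(1+c)T\rceil$ runs that succeeds with probability $1-o(1)$, uniformly over $S$, $z$ and $\mathcal A$.*

*(b) For every estimator with at most $(1-c)T$ runs, there is a learning algorithm on which it succeeds with probability $o(1)$.*

*(c) If the estimator satisfies $\sup_{\mathcal A,i}\mathbb E[(\mu_i-\phi_i)^2]=o(\varepsilon^2)$, then (b) holds with $T_0$ in place of $T$.*

*(d) Let $\Delta=\sum_m w_m^2/\binom{n-1}{m-1}$. If $\Delta\ln n=o(\varepsilon^2)$, the learning algorithm in (b) and (c) can be taken to be deterministic.*

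The proof is in Appendix B. The table gives the leading terms for $r=1$ and $\varepsilon=n^{-o(1)}$.

| Value | $\kappa^2$ | $T$ | $T_0$ |
|---|---|---|---|
| $\mathtt{infl}_m$, $p>0$ fixed | $\frac1{p(1-p)}$ | $\frac{\ln n}{8p(1-p)\varepsilon^2}$ | $\frac{\ln n}{2p(1-p)\varepsilon^2}$ |
| Banzhaf | $4$ | $\frac{\ln n}{2\varepsilon^2}$ | $\frac{2\ln n}{\varepsilon^2}$ |
| Shapley | $\pi^2$ | $\frac{\pi^2\ln n}{8\varepsilon^2}$ | $\frac{\pi^2\ln n}{2\varepsilon^2}$ |
| Leave-one-out | $n$ | $\frac{n\ln n}{2\varepsilon^2}$ | $\frac{n\ln n}{2\varepsilon^2}$ |

### 3.2 Comparison with earlier estimators

Suppose that an estimator has mean squared error $O(\kappa^2/t)$ for every $\mathcal A$ and $i$. This includes any estimator satisfying (1), the Banzhaf estimator of [WJ23a], and the optimized unbiased estimator of [LYL26]. If $t\le T/2$, it fails by part (b). Otherwise its mean squared error is $O(\varepsilon^2/L)$, and part (c) applies. It therefore needs $(1-o(1))T_0$ runs, and no sharper analysis can bring it to our bound. The ratio is
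$$T/T_0=\tfrac14\big(1+\sqrt{M/L}\big)^2 .$$
This also explains why the two parts of Theorem 1 use different values of $\lambda$: when $M/L$ is bounded away from $1$, no single output has both guarantees.

Part (d) transfers the lower bounds to cooperative games with exact utility values in $[0,1]$. We have $\Delta=2^{1-n}$ for the Banzhaf value and $\Delta=O(n^{-2})$ for the Shapley value. In particular, Theorem 2 closes the gap left in [WJ23a] unless $\varepsilon$ is exponentially small in $n$.

### 3.3 What is optimal for a single estimate and for memorization?

Fix one size $m$ and define
$$\rho=\frac mn,\qquad\rho'=\frac{n-m+1}n,\qquad V=\frac14\Big(\frac1{\sqrt\rho}+\frac1{\sqrt{\rho'}}\Big)^2 .$$

**Theorem 3.** *(a) The smallest value of $\sup_{\mathcal A,i}\mathbb E[(\mu_i-\mathtt{infl}_m(i))^2]$ over estimators with $t$ runs is at most $V/t$. It equals $(1-o(1))V/t$ whenever $t/V\to\infty$.*

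*(b) Let $\varepsilon\to0$ and $n/r\to\infty$. For estimating $(\mathtt{mem}_m(i))_{i\in[n]}$, the conclusions of Theorem 2(a) and (b) hold with $2VL/\varepsilon^2$ in place of $T$.*

The proof is in Appendix C. The upper bounds use the standard optimal allocation of runs between the two sizes, as in [LY24]. The contribution here is the matching lower bounds, which need no relation between $t$ and $n$. For fixed $p>0$ and large $n$, the leading term of (1) can thus be multiplied by $(1+2\sqrt{p(1-p)})/4$ and by nothing smaller. Memorization values concern $n$ different predictions and can all be large together, so thresholding does not help for them.

## 4 Discussion

Boundedness alone makes the influences on a prediction sparse enough, after a common shift, to beat the union bound. The gain is a constant factor. Our lower bounds show that no black-box method can gain more in the worst case, even with adaptive runs. Larger savings require assumptions on the learning algorithm or access to its internals.

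The threshold is asymptotic, and the lower-order terms of Theorem 1(b) decay slowly in $n$. We do not claim a fourfold saving at the scale of the experiments in [FZ20]. For $n'$ test examples, Theorem 1(b) applies with $\delta/n'$ in place of $\delta$. We leave open the optimal constant for the whole influence matrix when $\ln n'$ is comparable to $\ln n$.

## A Proof of Theorem 1

We use Bernstein's inequality [BLM13, Theorem 2.10] in the following form. If $\bar Z$ is the average of $t$ independent copies of a variable $Z$ with $\mathbb EZ^2\le v$ and $|Z|\le R$, then
$$\Pr\Big[|\bar Z-\mathbb EZ|>\sqrt{2v\ell/t}+R\ell/(3t)\Big]\le2e^{-\ell}.\tag{2}$$

**Moments.** Consider one run, with set $I$ and outcome $Y$. Condition on $m$ and put $q=m/(n+1)$. The $\chi_i$ are exchangeable and sum to zero, so
$$\mathbb E\chi_i^2=1,\qquad\mathbb E\chi_i\chi_{i'}=-\frac1n\quad(i\ne i'),\qquad|\chi_i|\le\frac{\max\{m,n+1-m\}}{\sqrt{m(n+1-m)}}\le\kappa_m.\tag{3}$$

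For $i\in[n]$, the events $\{i\in I,\,0\notin I\}$ and $\{i\notin I,\,0\in I\}$ each have probability $q(1-q)(n+1)/n$. On the first, the training set is a uniform $m$-subset containing $i$. On the second, it is a uniform $(m-1)$-subset omitting $i$. Outside these events, $\chi_i=\chi_0$. Hence
$$\mathbb E\big[(Y-\tfrac12)(\chi_i-\chi_0)\,\big|\,m\big]=\frac{n+1}n\sqrt{q(1-q)}\;\mathtt{infl}_m(i)=\frac{\mathtt{infl}_m(i)}{\kappa_m}.$$

Write $\beta_i=\mathbb Eb_i$. Averaging over $m$ gives $\phi_i=\beta_i-\beta_0$. Since $|Y-\frac12|\le\frac12$ and $\mathbb E(\chi_i-\chi_0)^2=2+2/n$, part (a) follows.

**Few coefficients are large.** By (3), $\mathbb E(\sum_{i=0}^n\beta_i\chi_i)^2\le(1+\frac1n)\|\beta\|_2^2\le2\|\beta\|_2^2$. The Cauchy–Schwarz inequality gives
$$\|\beta\|_2^2=\kappa\,\mathbb E\Big[(Y-\tfrac12)\sum_{i=0}^n\beta_i\chi_i\Big]\le\frac{\kappa}{\sqrt2}\|\beta\|_2,$$
so $\|\beta\|_2^2\le\kappa^2/2$. Call $i\in[n]$ *large* if $|\beta_i|>\kappa/\sqrt{2t}$, and *small* otherwise. At most $\min\{n,t\}$ indices are large.

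**Thresholding.** Call $i$ *bad* if it is small and $|b_i-\beta_i|>a$, or if it is large and $|b_i-\beta_i|>a'$. By (2) with $v=\kappa^2/4$ and $R=\kappa B/2$, we have $\Pr[|b_i-\beta_i|>\Gamma(\ell)]\le2e^{-\ell}$. The expected number of bad indices is therefore at most $2r\delta/3$. By Markov's inequality, fewer than $r$ are bad with probability at least $1-2\delta/3$. Also, $|b_0-\beta_0|\le\Gamma(\ln(6/\delta))$ with probability at least $1-\delta/3$.

Let $\tilde b_i$ be the thresholded value of $b_i$, and suppose that $i$ is not bad. If $i$ is large, then $|\tilde b_i-\beta_i|\le a'+\lambda=(a+a')/2$. If $i$ is small, we use $\min\{b_i+\lambda,0\}\le\tilde b_i\le\max\{b_i-\lambda,0\}$ to get
$$|\tilde b_i-\beta_i|\le\max\{a-\lambda,|\beta_i|\}=\frac{a+a'}2 .$$
The equality holds because $|\beta_i|\le\Gamma(1)\le a'\le a$. Adding the error of $b_0$ proves (b). ∎

## B Proof of Theorem 2

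Put $u=\varepsilon/\kappa$ and $B=\kappa\varepsilon^{-3/4}$, so that $uB=\varepsilon^{1/4}\to0$. Note that $L\ge M\to\infty$ and $T_0/4\le T\le T_0=L/(2u^2)$. Regularity gives
$$\sum_{m:\,\kappa_m>B}w_m\le C\varepsilon^{9/8},\qquad\sum_{m:\,\kappa_m>B}w_m\kappa_m\le C\varepsilon^{3/8}\kappa.\tag{4}$$
All inequalities below are asserted sufficiently far along the sequence.

### B.1 The upper bound

Set to zero the weights with $\kappa_m>B$. By (4), this changes each $\phi_i$ by $o(\varepsilon)$, and it does not increase $\kappa$. Apply Theorem 1(b) to the remaining weights, with $t=\lceil(1+c)T\rceil$ and $\delta=1/L$.

We have $r\le k\le\min\{n,t\}\le2Lk$. The three arguments of $\Gamma$ are therefore at most $L+O(\ln L)$, $M+O(\ln L)$ and $O(\ln L)$. The linear terms of $\Gamma$ contribute $O(\kappa BL/t)=O(\varepsilon^{5/4})$. The square-root terms contribute at most
$$\frac{\kappa\big(\sqrt L+\sqrt M+O(\sqrt{\ln L})\big)}{2\sqrt{2t}}\le\frac{(1+o(1))\,\varepsilon}{\sqrt{1+c}} .$$
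The total error is below $\varepsilon$, which proves (a).

### B.2 A change of measure

From now on, $\eta\in(0,1/100]$ is a constant that will be chosen in terms of $c$.

**Lemma 4.** *Let $P$ and $P'$ be two laws of an interaction with finitely many rounds. Suppose that the initial random data have the same law under both, and that each query is determined by these data and the past. Given the data and the past, the answer in round $j$ consists of independent bits. One bit has means $q_j$ under $P$ and $q'_j$ under $P'$, both in $[\frac12-\eta,\frac12+\eta]$. The other bits have the same laws under $P$ and $P'$. Then for every event $F$ and all $Q,\ell>0$,*
$$P\Big(F\cap\Big\{\sum_j(q_j-q_j')^2\le Q\Big\}\Big)\le\exp\Big(\frac{2Q}{1-4\eta^2}+\ell\Big)P'(F)+\frac{5Q}{\ell^2}.$$

*Proof.* On the given interval, $1/(q(1-q))\le4/(1-4\eta^2)$. Under $P$, the $j$th increment of $\Lambda=\ln(dP/dP')$ therefore has conditional mean
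$$\mathrm{KL}(q_j\|q'_j)\le\frac{2(q_j-q_j')^2}{1-4\eta^2}$$
and conditional variance
$$q_j(1-q_j)(\operatorname{logit}q_j-\operatorname{logit}q'_j)^2\le5(q_j-q'_j)^2 .$$
Sum the centered increments, stopping just before the round in which $\sum_j(q_j-q'_j)^2$ would exceed $Q$. This rule is predictable, so the sum is a martingale with variance at most $5Q$. It exceeds $\ell$ with probability at most $5Q/\ell^2$. On the rest of the event in the statement, $\Lambda\le2Q/(1-4\eta^2)+\ell$. ∎

### B.3 The hard learning algorithms

Each index receives one of three types: $0$ (low), $1$ (decoy) or $2$ (high). The numbers of indices of each type are
$$n_1=\big\lfloor\min\{(1-\eta)n,\ \eta^4/u^2\}\big\rfloor,\qquad n_2=\lfloor\eta n_1/2\rfloor,\qquad n_0=n-n_1-n_2 .$$
Thus $n_0\ge\eta n/2$, and $n_1,n_2=\Theta(k)$ with constants depending on $\eta$. For a parameter $\alpha\in[\frac12,1]$, set
$$g=2(1+3\eta)u,\qquad\theta_0=0,\qquad\theta_1=\alpha g,\qquad\theta_2=g .$$

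For $I\subseteq[n]$ of size $s\in[n-1]$, define
$$\gamma_s=\frac n{\sqrt{s(n-s)}},\qquad\zeta_i(I)=\gamma_s\Big(\mathbf 1[i\in I]-\frac sn\Big).$$
Call $s$ *active* if $s\in[n-1]$ and $\gamma_s\le2B$. For an assignment of types $\tau:[n]\to\{0,1,2\}$, let
$$X_\tau(I)=\sum_{i:\,\tau(i)=1}\zeta_i(I),\qquad W_\tau(I)=\sum_i\theta_{\tau(i)}\zeta_i(I).$$
Let $\psi(v)=\min\{1,\max\{2-|v|,0\}\}$, and let $\operatorname{clip}$ be the projection onto $[-\eta,\eta]$. On sets of active size, define
$$f_\tau(I)=\tfrac12+\psi\big(uX_\tau(I)\big)\operatorname{clip}\big(W_\tau(I)\big).$$
On all other sets, let $f_\tau(I)=\frac12$.

On input $S_I$, the algorithm $\mathcal A_\tau$ returns the constant classifier $y$ with probability $f_\tau(I)$. Otherwise it returns a fixed constant classifier with a different label. A run thus reveals one bit. By symmetry, whenever $\tau$ has counts $(n_0,n_1,n_2)$, the value $\phi_i$ depends only on $\tau(i)$. Denote the three values by $v_0,v_1,v_2$.

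**Lemma 5.** *We have $v_1-v_0>(1+\eta)\varepsilon$ and $v_2-v_0>2(1+\eta)\varepsilon$. If $\alpha=1$, then also $v_1-v_0>2(1+\eta)\varepsilon$.*

*Proof.* Let $i$ have type $\sigma\in\{1,2\}$ and let $i'$ have type $0$. For $s\in[n-1]$, define
$$D_s=\mathbb E\big[f_\tau(U\cup\{i\})-f_\tau(U\cup\{i'\})\big],$$
where $U$ is a uniform $(s-1)$-subset of $[n]\setminus\{i,i'\}$. Set $D_0=D_n=0$. In the definition of each of the two influences, condition on whether the other index is present. This gives the standard identity
$$\mathtt{infl}_m(i)-\mathtt{infl}_m(i')=\frac{n-m}{n-1}D_m+\frac{m-1}{n-1}D_{m-1}.\tag{5}$$

If $s$ is inactive, then $D_s=0$. Let $s$ be active and let $I$ be a uniform $s$-subset. The $\zeta$'s have mean $0$, variance $1$ and negative correlations. Hence
$$\mathbb E(uX_\tau(I))^2\le u^2n_1\le\eta^4,\qquad\mathbb EW_\tau(I)^2\le g^2(n_1+n_2)\le18\eta^4 .$$
With probability at least $1-4\eta^4-72\eta^2\ge1-\eta$, we therefore have $|uX_\tau(I)|\le\frac12$ and $|W_\tau(I)|\le\eta/2$.

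To couple $U$ with $I$, take $I$ to be the first $s$ entries of a random ordering. Swap $i'$ into the first position and then $i$ into the last. The first $s$ entries are now distributed as $U\cup\{i'\}$. Both $U\cup\{i'\}$ and $U\cup\{i\}$ are within three exchanges of $I$, and each exchange changes $uX_\tau$ and $W_\tau$ by $O(uB)=o(1)$.

So with probability at least $1-\eta$, we have $f_\tau=\frac12+W_\tau$ on both sets, and the difference in $D_s$ equals $\theta_\sigma\gamma_s$. In every case the difference is at least $-\eta u\gamma_s$, because replacing $i'$ by $i$ increases $W_\tau$ and changes $\psi(uX_\tau)$ by at most $u\gamma_s$. Thus
$$D_s\ge\big((1-\eta)\theta_\sigma-\eta^2u\big)\gamma_s>0 .$$

For $s\in\{m-1,m\}\cap[n-1]$ we have $\kappa_m\le\gamma_s\le\sqrt2\,\kappa_m$. In particular, these sizes are active when $\kappa_m\le B$. By (4) and (5),
$$v_\sigma-v_0\ge\big((1-\eta)\theta_\sigma-\eta^2u\big)(1-o(1))\,\kappa .$$
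The first factor is at least $(1+2\eta-4\eta^2)u$ when $\theta_\sigma\ge g/2$, and at least twice that when $\theta_\sigma=g$. Since $u\kappa=\varepsilon$, the lemma follows. ∎

Call a set $I$ *open* if its size is active and $|uX_\tau(I)|\le3$. The next lemma limits how much a run can reveal about the decoys.

**Lemma 6.** *Let $\tau$ have counts $(n_0,n_1,n_2)$.*

*(i) Every open set satisfies $\sum_{i:\,\tau(i)=1}\zeta_i(I)^2\le(1+2\eta)n_1$.*

*(ii) Let $\tau'$ result from changing the type of a decoy $J$ to $\sigma\in\{0,2\}$. Put $\alpha_0=\alpha$ and $\alpha_2=1-\alpha$. If $I$ is open for $\tau$, then*
$$|f_\tau(I)-f_{\tau'}(I)|\le(2\alpha_\sigma+7\eta)\,u\,|\zeta_J(I)| .$$
*Otherwise $f_\tau(I)=f_{\tau'}(I)$.*

*Proof.* (i) We have the identity $\zeta_i^2=1+(1-2s/n)\gamma_s\zeta_i$. It bounds the sum over the decoys by $n_1+6B/u$, and shows that the sum over all indices equals $n$. If $n_1=\lfloor\eta^4/u^2\rfloor$, then $6B/u=o(n_1)$. Otherwise $n_1=\lfloor(1-\eta)n\rfloor$, and $n\le(1+2\eta)n_1$.

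(ii) On sets of inactive size, both functions equal $\frac12$. On the others, the change moves $W_\tau$ by $\alpha_\sigma g|\zeta_J|$ and $uX_\tau$ by $u|\zeta_J|\le2uB\le1$. Both $\psi$ and $\operatorname{clip}$ are $1$-Lipschitz, so $f_\tau$ moves by at most $(\alpha_\sigma g+\eta u)|\zeta_J|$. This implies the stated bound. If $|uX_\tau(I)|>3$, then $\psi$ vanishes both before and after the change. ∎

### B.4 The lower bounds

Consider an estimator with at most $t$ runs, where $t=(1-c)T$ for part (b) and $t=(1-c)T_0$ for part (c). In both cases $u^2t\le L/2$.

Draw $\tau$ uniformly among the assignments with counts $(n_0,n_1,n_2)$, and draw $J$ uniformly among its decoys. For $\sigma\in\{0,1,2\}$, let $\tau^\sigma$ be $\tau$ with the type of $J$ set to $\sigma$. Let $P_\sigma$ be the joint law of $\tau$, $J$ and the transcript of the estimator against $\mathcal A_{\tau^\sigma}$. The transcript includes the estimator's coins.

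Put $\varepsilon'=(1+\eta/2)\varepsilon$. Let $\mathcal E$ be the event that fewer than $r$ indices have $|\mu_i-v_{\tau(i)}|>\varepsilon'$. Under $P_1$, success implies $\mathcal E$. By averaging over $\tau$, it suffices to prove that $P_1(\mathcal E)\to0$.

**Some decoys receive little attention.** Let $N_i$ be the sum of $\zeta_i(I)^2$ over the queries $I$ that are open for $\tau$, counted with repetition. Let $G$ be the event $N_J\le(1+4\eta)t$. By Lemma 6(i), the average of $N_i$ over the decoys is always at most $(1+2\eta)t$. Hence at least a fraction $1-\frac{1+2\eta}{1+4\eta}\ge\eta$ of the decoys have $N_i\le(1+4\eta)t$. Under $P_1$, the index $J$ remains uniform among the decoys given $\tau$ and the transcript. Therefore
$$P_1(\mathcal E\cap G)\ge\eta\,P_1(\mathcal E).\tag{6}$$

**A relabeled decoy is rarely among the few errors.** For $\sigma\in\{0,2\}$, let $F_\sigma$ be the event that $|\mu_J-v_\sigma|>\varepsilon'$ while fewer than $r$ indices with $\tau(i)=\sigma$ have $|\mu_i-v_\sigma|>\varepsilon'$. Here $v_\sigma$ is the fixed number defined above. We do not need it to be a true influence of $\mathcal A_{\tau^\sigma}$.

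Under $P_\sigma$, the transcript depends on $(\tau,J)$ only through $\tau^\sigma$. Given $\tau^\sigma$ and the transcript, $J$ is thus uniform among the $n_\sigma+1$ indices of type $\sigma$. The event $F_\sigma$ requires that at most $r$ of these have $|\mu_i-v_\sigma|>\varepsilon'$, and that $J$ be one of them. Writing $L_0=L$ and $L_2=M$, we obtain
$$P_\sigma(F_\sigma)\le\frac r{n_\sigma+1}=O(e^{-L_\sigma}).\tag{7}$$

**Returning to $P_1$.** By Lemma 6(ii), on $G$ the squared differences between the response means under $P_1$ and $P_\sigma$ sum to at most
$$Q=(2\alpha_\sigma+7\eta)^2(1+4\eta)u^2t=O(L).$$
Since $u^2t\le L/2$, there is an absolute constant $C_0$ with $2Q/(1-4\eta^2)\le8\alpha_\sigma^2u^2t+C_0\eta L$. Lemma 4 with $\ell=L^{2/3}$, together with (7), gives
$$P_1(F_\sigma\cap G)\le\exp\big(8\alpha_\sigma^2u^2t-L_\sigma+C_0\eta L+o(L)\big)+o(1),\tag{8}$$
uniformly in $\alpha$. We now fix $\eta=\min\{1/100,\ c^3/(32C_0)\}$.

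**Part (b) when $M\ge c^2L/16$.** Take $\alpha=\sqrt L/(\sqrt L+\sqrt M)$. Then $8\alpha_\sigma^2u^2t=(1-c)L_\sigma$ for both values of $\sigma$, so the exponent in (8) is at most $-c^3L/32+o(L)$. By Lemma 5, $\mu_J$ cannot be within $\varepsilon'$ of both $v_0$ and $v_2$. Hence $\mathcal E\subseteq F_0\cup F_2$, and (6) gives $P_1(\mathcal E)\to0$.

**Part (b) when $M<c^2L/16$.** Take $\alpha=1$. Now
$$8u^2t\le(1-c)(1+c/4)^2L\le(1-c/2)L,$$
so (8) gives $P_1(F_0\cap G)\to0$. On $\mathcal E\setminus F_0$ we have $|\mu_J-v_0|\le\varepsilon'$, and Lemma 5 then gives $|\mu_J-v_1|>\varepsilon'$. Thus $J$ is one of fewer than $r$ inaccurately estimated decoys. It follows that $P_1(\mathcal E\setminus F_0)\le r/n_1\to0$, and (6) again gives $P_1(\mathcal E)\to0$.

**Part (c).** Take $\alpha=\frac12$. Then $8\alpha_0^2u^2t=(1-c)L$, so $P_1(F_0\cap G)\to0$. On $\mathcal E\setminus F_0$, Lemma 5 gives $|\mu_J-v_1|>\eta\varepsilon/2$. This has probability $o(1)$ by Markov's inequality and the assumed mean squared error. We conclude by (6).

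**Part (d).** Given $\tau$, draw independent bits $Y_I$ with means $f_\tau(I)$, one for each $I\subseteq[n]$. This table defines a deterministic learning algorithm. Against such algorithms we may assume that the estimator never repeats a query. Then $\tau$, $J$ and the transcript have the law $P_1$.

The true value $\phi_i(Y)$ is linear in the table and has mean $v_{\tau(i)}$. Its squared coefficients sum to $2\Delta$. By Hoeffding's inequality,
$$\Pr\Big[\max_i|\phi_i(Y)-v_{\tau(i)}|>\frac{\eta\varepsilon}4\Big]\le2n\exp\Big(-\frac{\eta^2\varepsilon^2}{16\Delta}\Big)\to0 .$$
Outside this event, success still implies $\mathcal E$. Under the assumption of (c), we also have $|\mu_J-\phi_J(Y)|\le\eta\varepsilon/4$ with probability $1-o(1)$, and hence $|\mu_J-v_1|\le\eta\varepsilon/2$ with probability $1-o(1)$. The preceding arguments therefore apply. Averaging over the table gives a deterministic algorithm on which the success probability is $o(1)$. ∎

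## C Proof of Theorem 3

For $I\subseteq[n]$, define
$$\xi_i(I)=\begin{cases}1/\sqrt\rho&\text{if }|I|=m\text{ and }i\in I,\\-1/\sqrt{\rho'}&\text{if }|I|=m-1\text{ and }i\notin I,\\0&\text{otherwise.}\end{cases}$$
Then $|\xi_i|\le2\sqrt V$ and $\sum_i\xi_i^2\le n$. Also $V\ge1$.

**Upper bounds.** In each run, choose size $m$ with probability $1/(2\sqrt{V\rho})$ and size $m-1$ with probability $1/(2\sqrt{V\rho'})$. Train on a uniform set $I$ of that size. The variable $Z_i=2\sqrt V\,(Y-\frac12)\,\xi_i(I)$ has mean $\mathtt{infl}_m(i)$, second moment $V$, and absolute value at most $2V$. Averaging over the runs gives the upper bound in (a).

For (b), compute $Z_i$ with $z=(x_i,y_i)$, and take $t=\lceil(1+c)2VL/\varepsilon^2\rceil$. By (2) with $\ell=L+\ln L$, each estimate has error greater than $\varepsilon$ with probability at most $2r/(nL)$. By Markov's inequality, the estimator fails with probability at most $2/L$.

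**Lower bound in (a).** Fix $\eta\in(0,1/100]$ and let $d=\min\{n,\lceil V/\eta^3\rceil\}$. Call $I$ *balanced* if $\sum_{i\le d}\xi_i(I)^2\le(1+2\eta)d$. Draw $\vartheta_1,\dots,\vartheta_d$ independently from $N(0,1/(\eta t))$. As in Appendix B.3, use the one-bit learning algorithm, now with
$$f_\vartheta(I)=\tfrac12+\mathbf 1[I\text{ is balanced}]\,\operatorname{clip}\Big(\sum_{i\le d}\vartheta_i\xi_i(I)\Big).$$
Write $\phi_i(\vartheta)$ for its influences at size $m$.

Fix $i\le d$ and let $I$ be a uniform $m$-subset containing $i$. If $d=n$, then $I$ is balanced. Otherwise $1/\rho\le4V\le4\eta^3d$. The sum that defines balance equals $(1+H)/\rho$, where $H$ is hypergeometric with $\operatorname{Var}H\le\mathbb EH\le\rho d$. It has mean at most $(1+\eta)d$ and variance at most $4\eta^3d^2$. So $I$ is balanced with probability at least $1-4\eta$. Passing to complements gives the same bound for a uniform $(m-1)$-subset omitting $i$.

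For each balanced set, clipping occurs with probability at most $(1+2\eta)d/(\eta^3t)=o(1)$ over $\vartheta$. Hence
$$\mathbb E\,\frac{\partial\phi_i}{\partial\vartheta_i}\ge\Big(\frac1{\sqrt\rho}+\frac1{\sqrt{\rho'}}\Big)(1-4\eta-o(1))=2\sqrt V\,(1-4\eta-o(1)).$$

Let $\mathcal I_i$ be the Fisher information of the transcript about $\vartheta_i$, averaged over the prior. The score is a sum of martingale differences, so
$$\sum_{i\le d}\mathcal I_i=\mathbb E\sum_j\sum_{i\le d}\frac{(\partial f_\vartheta(I_j)/\partial\vartheta_i)^2}{f_\vartheta(I_j)(1-f_\vartheta(I_j))}\le\frac{4(1+2\eta)\,dt}{1-4\eta^2},$$
where $I_j$ is the $j$th query. Choose $i$ for which $\mathcal I_i$ is at most the average. The prior has information $\eta t$ in this coordinate. The van Trees inequality [GL95] gives
$$\mathbb E\big[(\mu_i-\phi_i)^2\big]\ge\frac{(\mathbb E\,\partial\phi_i/\partial\vartheta_i)^2}{\mathcal I_i+\eta t}\ge\big(1-O(\eta)-o(1)\big)\frac Vt .$$
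The first inequality follows from integration by parts in $\vartheta_i$ and the Cauchy–Schwarz inequality. These steps are valid because, given the estimator's coins, there are finitely many transcripts, their likelihoods are positive, and both the likelihoods and $\phi_i$ are bounded and Lipschitz in $\vartheta$. Since $\eta$ is arbitrary, (a) follows.

**Lower bound in (b).** Use three types with $n_0=n_2=\lfloor\eta n/2\rfloor$, so that $n\le(1+2\eta)n_1$. Set $g=(1+\eta)\varepsilon/(2\sqrt V)$ and $(\theta_0,\theta_1,\theta_2)=(-g,0,g)$. The model trained on $S_I$ is correct on $x_i$ with probability $\frac12+\theta_{\tau(i)}\xi_i(I)$, independently over $i$, and is determined by these $n$ bits. The probabilities lie within $2\varepsilon\le\eta$ of $\frac12$. The memorization values are $v_\sigma=2\sqrt V\theta_\sigma$, so $v_2-v_0=2(1+\eta)\varepsilon$.

Let $t=(1-c)2VL/\varepsilon^2$. Define $P_\sigma$, $\mathcal E$, $F_\sigma$ and $G$ as in Appendix B.4, with $N_i$ now the sum of $\xi_i^2$ over all queries. Since $\sum_iN_i\le nt\le(1+2\eta)n_1t$, inequality (6) holds. The argument for (7) gives $P_\sigma(F_\sigma)=O(e^{-L})$ for $\sigma\in\{0,2\}$.

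Changing the type of $J$ affects only the bit for $x_J$. On $G$, Lemma 4 therefore applies with $Q=g^2(1+4\eta)t$ and $\ell=L^{2/3}$. For $\eta$ small enough in terms of $c$,
$$\frac{2Q}{1-4\eta^2}=(1+O(\eta))(1-c)L\le(1-c/2)L .$$
Thus $P_1(F_\sigma\cap G)\to0$ for $\sigma\in\{0,2\}$. Since $\mathcal E\subseteq F_0\cup F_2$, inequality (6) gives $P_1(\mathcal E)\to0$. ∎
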